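# Rough Links, Sharper Inference: The Efficiency Bound for Causal Mediation Analysis with Unknown Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

The DeepMed estimator of natural direct and indirect effects attains the nonparametric efficiency bound when each nuisance function is a sufficiently smooth link applied to $k$ unknown linear indices. We determine how much further the index structure can reduce the error. We take a binary mediator, a bounded outcome, a positive Hölder covariate density and identifiable indices.

We derive the efficiency bound of the index model for weakly differentiable links and for rough links, which have no square-integrable derivative anywhere. With a rough link, not knowing the index costs nothing. One estimator attains the bound pointwise without knowing which case holds.

When the outcome link is rough and treatment does not enter its index, the bound for the direct effect is zero, while the variance of DeepMed is positive. For outcome links whose increments have exact order $\alpha<1$, with $4\alpha+k>2$ and a small treatment coefficient, the smallest detectable direct effect has order
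$$n^{-(k+2)/(4\alpha+2k)},$$
which is polynomially smaller than $n^{-1/2}$.

## 1 Introduction

Low-dimensional structure is the usual explanation for why flexible nuisance estimates permit root-$n$ causal inference. Xu, Liu and Liu (2022) made this precise for mediation analysis. They assume that each nuisance function has the form $h(\theta w)$, where $h$ is Hölder and $\theta$ is an unknown matrix with $k$ rows. The vector $w$ lists all regressors, including the treatment and mediator where these appear. Their estimator, DeepMed, is asymptotically linear with the nonparametric efficient influence function. Two questions remain.

(1) The index assumption restricts the law of the data, so the nonparametric variance need not be the smallest possible. Gains from restrictions are known for total effects (Hahn, 2004; Luo, Zhu and Ghosh, 2017) and in general models (Chen and Santos, 2018; Nabi, Guo and Liu, 2026). Zhao et al. (2026) use a single index to reduce high-dimensional mediators and establish local efficiency in the nonparametric model. What is the bound in the model that DeepMed assumes?

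(2) Efficiency theory for index models differentiates the link (Ichimura, 1993; Newey and Stoker, 1993; Ma and Zhu, 2014). The conditions of Xu et al. allow nowhere differentiable links, and their simulations use lacunary series to imitate them. For such links the usual score for the index does not exist. What replaces it?

We answer these questions as follows.

- Theorem 1 gives the bound for the total, natural direct (NDE) and natural indirect (NIE) effects, under Assumptions i–iii and v–vii below. A rough link gives the same bound as a known index. Theorem 3 shows that a correction of DeepMed attains the bound.
- Under the same assumptions, a rough outcome link makes DeepMed inefficient for the NDE and the total effect. If treatment does not enter the outcome index, its relative efficiency for the NDE is zero (Corollary 2). This is a null hypothesis of no direct effect, the question studied in the fairness applications of Xu et al.
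- Theorem 5 gives matching upper and lower bounds for detecting a direct effect over links of exact roughness $\alpha$, when $4\alpha+k>2$. For $k=1$ and $\alpha=0.6$, the rate is $n^{-15/22}$.

That irregular signals help to locate a shift is classical when the signal is known (Ibragimov and Has'minskii, 1981). The closest result we know with an unknown signal is that of Koike (2017), on the lag between noisy Brownian motions. Here the link ranges over a deterministic class, the other index coefficients are unknown, and treatment is confounded.

## 2 Definition of the model and its efficiency bound

### 2.1 Definition of the effects and the model

We observe $n$ independent copies of $O=(X,D,M,Y)$, with $X\in[0,1]^p$, $D,M\in\{0,1\}$ and $Y\in[0,1]$. Let $a(d|x)$ and $f(m|x,d)$ be the conditional probabilities of $D$ and $M$, and let $\mu(x,d,m)$ be the outcome regression. Put
$$\phi(d,d')=\mathsf E\sum_m\mu(X,d,m)f(m|X,d').$$
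Under the usual causal assumptions, the effects are
$$\tau_{tot}=\phi(1,1)-\phi(0,0),\quad \tau_{\mathsf{NDE}}(d)=\phi(1,d)-\phi(0,d),\quad \tau_{\mathsf{NIE}}(d)=\phi(d,1)-\phi(d,0).$$
We write $\tau$ for any of them and $\tau(X)$ for its version conditional on $X$.

Two regressions will be treated in parallel:
$$(W,Z,g)=\big((X,D,M),\,Y,\,\mu\big)\qquad\text{and}\qquad(W,Z,g)=\big((X,D),\,M,\,f(1|\cdot)\big).$$
For each, let $\xi=Z-g(W)$ and $\sigma^2=\mathsf E[\xi^2|W]$. We add the subscript $g\in\{\mu,f\}$ when needed.

Let $C^\alpha$ denote the Hölder space, with $C^1$ meaning bounded Lipschitz functions. Fix $k\le p$, $0<c<1/2$ and $C>1$. The model $\mathcal P$ consists of the laws satisfying the following.

**i. Positivity.** $a$ and $f$ take values in $[c,1-c]$.

**ii. Index structure.** $a(1|x)=h_a(\theta_ax)$ with $|\theta_a|\le C$, and $g(w)=h_g(\theta_gw)$ for $g\in\{\mu,f\}$. All three matrices have $k$ rows. The matrix $\theta_g$ lies in a known compact convex set $\Theta_g$ of matrices whose first $k$ columns form the identity.

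**iii. Smoothness.** On $\mathbb R^k$, the norms $\|h_\mu\|_{C^\alpha}$, $\|h_f\|_{C^\beta}$ and $\|h_a\|_{C^\beta}$ are at most $C$, where $0<\alpha\le\beta$ and $4\alpha\beta>k^2$.

For these exponents, $4\alpha\beta>k^2$ is exactly the rate condition in Theorem 6 of Xu et al. It implies $\alpha+\beta>k$. We use bounded responses in place of their independent-noise assumption.

Our procedures start from nuisance estimates with the following property.

**iv. Nuisance estimates.** $\hat\mu\in[0,1]$ and $\hat a,\hat f\in[c,1-c]$. Uniformly over $\mathcal P$, the root mean squared $L_2(P)$ error is at most $e_n$ for $\hat\mu$ and at most $e_n'$ for $\hat a$ and $\hat f$. Here $e_n'(e_n+e_n')=o(n^{-1/2})$, and $n^{-\alpha/(2\alpha+k)}\le e_n\lesssim n^{-\epsilon}$ for some $\epsilon>0$.

Such estimates exist. The class for $\mu$ has uniform metric entropy $O(\epsilon^{-k/\alpha})$. Least squares over a finite net therefore gives $e_n\asymp n^{-\alpha/(2\alpha+k)}$, and likewise $e_n'\asymp n^{-\beta/(2\beta+k)}$. Lemma 5 of Xu et al. states these rates for ReLU networks, with an extra factor $(\log n)^3$.

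The nonparametric influence function (Tchetgen Tchetgen and Shpitser, 2012) is
$$\psi=\tau(X)-\tau+r_\mu\xi_\mu+r_f\xi_f .$$
The weights are linear in the target, and for $\phi(d,d')$ they are
$$r_\mu=\frac{1\{D=d\}f(M|X,d')}{a(d|X)f(M|X,d)},\qquad r_f=\frac{1\{D=d'\}}{a(d'|X)}\{\mu(X,d,1)-\mu(X,d,0)\}.$$
Under i–iv, the cross-fitted estimator $\hat\tau$ of Xu et al. satisfies $\hat\tau-\tau=\mathbb P_n\psi+o_P(n^{-1/2})$, by their Proposition 1. Its asymptotic variance is $V_{np}=\mathsf E\psi^2$.

### 2.2 The efficiency bound: differentiable and rough links

Let $\mathcal B$ be the space of matrices of the same size as $\theta$ whose first $k$ columns vanish. Let $\theta_X$ be the block of $\theta$ that multiplies $X$. At the law $P$ where the bound is evaluated, we assume the following for both regressions.

**v. Interior point.** $X$ has a density $\pi\in C^\beta([0,1]^p)$. Both $\pi$ and $\sigma^2$ are bounded away from zero. The bounds involving $c$ and $C$ in i and iii are strict, and $\theta$ is interior to $\Theta$ within $\theta+\mathcal B$.

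**vi. Overlap and identification.** Each column of $\theta$ that multiplies a binary variable equals $\theta_X(x-x')$ for some $x,x'\in(0,1)^p$. Moreover, $\theta$ is the only $\vartheta\in\Theta$ for which $g(W)$ is almost surely a function of $\vartheta W$.

**vii. Type of link.** One of the following holds.

- The link is *differentiable*: its weak gradient is locally square integrable, and $\nabla h(\theta W)^\top BW$ is not a function of $\theta W$ for any nonzero $B\in\mathcal B$.
- The link is *rough*: there is no $z\ne0$ and no nonempty open set on which the distributional derivative $\partial_zh$ is square integrable.

Let $L_2(\theta W)$ be the square-integrable functions of $\theta W$. Define the closed space
$$\mathcal T=\begin{cases}L_2(\theta W)+\{\nabla h(\theta W)^\top BW:B\in\mathcal B\},&h\text{ differentiable},\\ L_2(\theta W),&h\text{ rough},\end{cases}$$
and let $\mathcal T^\perp$ be its orthogonal complement in $L_2(W)$.

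**Theorem 1.** *Assume i–iii and v–vii. Let $U_g^*$ minimize $\mathsf E[\sigma_g^2(r_g-U)^2]$ over $U\in\mathcal T_g^\perp$. The efficient influence function of $\tau$ in $\mathcal P$ is*
$$\psi^*=\psi-U_\mu^*\xi_\mu-U_f^*\xi_f .$$
*It is a gradient along every path in $\mathcal P$ through $P$ that is differentiable in quadratic mean. Its variance is*
$$V=\operatorname{Var}\tau(X)+\sum_{g\in\{\mu,f\}}\ \sup_{0\ne t\in\mathcal T_g}\frac{(\mathsf E[r_gt])^2}{\mathsf E[t^2/\sigma_g^2]}.\tag{1}$$
*Consequently, $V$ is a lower bound on the asymptotic variance of regular estimators and on the local asymptotic minimax risk.*

Write $\gamma$ for the column of $\theta_\mu$ that multiplies $D$.

**Corollary 2.** *Under the assumptions of Theorem 1:*

*(a) If $h_\mu$ is rough, then $V<V_{np}$ for $\tau_{tot}$ and $\tau_{\mathsf{NDE}}(d)$.*

*(b) If $h_\mu$ is rough and $\gamma=0$, then $V=0<V_{np}$ for $\tau_{\mathsf{NDE}}(d)$.*

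*(c) If $h_\mu$ is differentiable and $\gamma=0$, then $V>0$ for $\tau_{\mathsf{NDE}}(d)$ exactly when*
$$\mathsf E\sum_mf(m|X,d)\,\nabla h_\mu\big(\theta_\mu(X,0,m)\big)\ne0 .$$

The proofs are in Appendices A and B.

## 3 Estimation and inference beyond the nonparametric bound

### 3.1 Details of the corrected estimator

We subtract from $\hat\tau$ statistics that the index structure forces to be nearly centered. They are pairwise differences, in the tradition of Powell, Stock and Stoker (1989) and Honoré and Powell (2005). Approaching a bound through a growing list of moments goes back to Chamberlain (1987). The point needed here is that these moments are differentiable in the index even when the link is not.

For each regression, write $W=(X,S)$ with $S\in\{0,1\}^q$. Choose a countable set of smooth, compactly supported functions on $(0,1)^p\times\{0,1\}^q$. Require that their $C^\beta$ norms are at most one and that their span is $C^1$-dense among all smooth, compactly supported functions. Enumerate all pairs from this set as $(u_j,v_j)$.

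Fix $\nu\in(k,\alpha+\beta)$. Let $K$ be a smooth, even, compactly supported kernel on $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. For a sample of size $n$, put $b=n^{-1/(k+\nu)}$, $K_b=b^{-k}K(\cdot/b)$ and
$$H_{j,\vartheta}(O,O')=K_b\big(\vartheta(W-W')\big)\,u_j(W)v_j(W')(Z-Z'),$$
$$\hat\Psi_j(\vartheta)=\frac1{n(n-1)}\sum_{i\ne i'}H_{j,\vartheta}(O_i,O_{i'}).$$

**Algorithm 1.** Split the data into two halves. Carry out steps 1–4 within each half, with $n$ its size and $j\le\lceil\log n\rceil$.

1. For each regression, let $\hat\theta$ minimize $\max_j|\hat\Psi_j(\vartheta)|$ over $\Theta$.
2. Define linear forms $\hat J_j$ by their values on a fixed basis of $\mathcal B$, and estimated scores $\hat\ell_{ij}$:
$$\hat J_j[B]=n^{1/4}\{\hat\Psi_j(\hat\theta)-\hat\Psi_j(\hat\theta+n^{-1/4}B)\},$$
$$\hat\ell_{ij}=\frac1{n-1}\sum_{i'\ne i}\{H_{j,\hat\theta}(O_i,O_{i'})+H_{j,\hat\theta}(O_{i'},O_i)\}.$$
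3. Compute cross-fitted estimates $\hat\psi_i$ of $\psi(O_i)$.
4. Let $\hat\lambda$ minimize $\sum_i\big(\hat\psi_i-\sum_{g,j}\lambda_j^g\hat\ell_{ij}^g\big)^2$ subject to $\sum_j|\lambda_j^g|\le\log n$ and $|\sum_j\lambda_j^g\hat J_j^g|\le1/\log n$ for both $g$.

Let $\hat\lambda^{(1)},\hat\lambda^{(2)}$ be the coefficient vectors from the two halves. Let $\hat\Psi^{(1)},\hat\Psi^{(2)}$ be the vectors $(\hat\Psi_j^g(\hat\theta_g))_{g,j}$. Output
$$\tilde\tau=\hat\tau-\tfrac12\big\{\hat\lambda^{(1)}\cdot\hat\Psi^{(2)}+\hat\lambda^{(2)}\cdot\hat\Psi^{(1)}\big\}.$$

### 3.2 Statistical properties: efficiency and the smallest detectable effect

**Theorem 3.** *Under i–vii, $\tilde\tau-\tau=\mathbb P_n\psi^*+o_P(n^{-1/2})$. Thus $\tilde\tau$ is regular and attains the bound (1).*

**Remark 4.** The algorithm is not told whether a link is rough, and Theorem 3 needs no quantitative measure of roughness. The uniqueness condition in vi only excludes distant solutions. By the proof of Lemma 10, it holds automatically when $\Theta$ is a small enough neighborhood of $\theta$.

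A zero bound suggests a rate faster than $n^{-1/2}$. To find that rate we quantify roughness, in the spirit of the self-similarity conditions of Giné and Nickl (2010).

Let $\alpha<1$, $0<c_0\le1/8$, $Q=[1/4,3/4]^p$ and $G(x)=h_\mu(\theta_\mu(x,0,0))$. Let $\mathcal Q$ consist of the laws in $\mathcal P$ such that $X$ has a density $\pi\ge c_0$ with $\|\pi\|_{C^1}\le C$, the coefficient satisfies $|\gamma|\le c_0$, and
$$\int_Q|G(x+y)-G(x)|\,dx\ge c_0|y|^\alpha\qquad\text{for all }y\in\mathbb R^k\times\{0\}\text{ with }|y|\le c_0 .\tag{2}$$
Assumptions v–vii are not imposed on $\mathcal Q$. Put
$$\delta_n=n^{-(k+2)/(4\alpha+2k)} .$$

**Theorem 5.** *Assume i–iii with $\alpha<1$. Fix $d\in\{0,1\}$ and $\epsilon\in(0,1)$.*

*(a) Given estimates satisfying iv, there are a constant $A$ and a test with the following properties for all large $n$. The test rejects with probability at most $\epsilon$ at every $P\in\mathcal P$ with $\gamma=0$. It rejects with probability at least $1-\epsilon$ at every $P\in\mathcal Q$ with*
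$$|\tau_{\mathsf{NDE}}(d)|\ge A\,n^{-1/2}e_n^{(1-\alpha)/\alpha}.$$
*When $e_n\asymp n^{-\alpha/(2\alpha+k)}$, the right side has order $\delta_n$.*

*(b) Suppose that $4\alpha+k>2$, that $(I_k,0)$ is interior to $\Theta_\mu$, and that $c_0$ is small enough. Then there is $A'>0$ such that, for all large $n$, every test satisfies*
$$\sup_{P\in\mathcal Q:\ \gamma=0}P(\text{reject})+\sup_{P\in\mathcal Q:\ |\tau_{\mathsf{NDE}}(d)|\ge A'\delta_n}P(\text{accept})\ge1-\epsilon .$$
*This holds even if $\pi$, $a$, $f$ and all coefficients of $\theta_\mu$ other than $\gamma$ are known.*

The condition $4\alpha+k>2$ excludes only the case $k=1$, $\alpha\le1/4$. The proofs are in Appendices C–E.

**Remark 6.** The test in (a) correlates a doubly robust residual with learned weights, as do Scheidegger, Hörrmann and Bühlmann (2022) and Lundborg et al. (2024). The gain comes from the choice of weights. Changing the treatment shifts the index, and so does moving $X$. Increments of the fitted regression in $X$ therefore predict the sign of a treatment contrast that is too small to estimate directly. The level of the test uses only the nuisance rates, not roughness.

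## 4 A family of rough links

The lower bound uses lacunary series, like the simulations of Xu et al., but continued to all scales and given arbitrary signs. Let $\chi\not\equiv0$ be smooth and supported in $[1/4,3/4]^k$, with $|\chi|\le1$ and $|\nabla\chi|\le1$. For signs $\varsigma_{jl}\in\{-1,1\}$, set
$$h(t)=\frac12+\kappa\sin t_1+\frac\kappa8\sum_{j\ge1}\Lambda^{-j\alpha}\sum_{l\in\mathbb Z^k}\varsigma_{jl}\,\chi(\Lambda^jt-l).\tag{3}$$

**Proposition 7.** *Let $0<\alpha<1$. There are an integer $\Lambda$ with $\Lambda^\alpha\ge2$ and constants $\kappa,c_0\in(0,1/8]$ such that the following hold for every choice of signs. The link (3) takes values in $[1/4,3/4]$, satisfies $\|h\|_{C^\alpha}<C$, and is rough. It satisfies (2) when $\theta_X=(I_k,0)$.*

Corollary 2(b) applies, for example, with this outcome link, binary $Y$, uniform $X$, $a=1/2$ and $h_f(t)=1/2+\kappa'\sum_i\sin t_i$ for small $\kappa'>0$. Take both indices equal to $(I_k,0)$ and both sets $\Theta_g$ to be small neighborhoods of them.

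## 5 Conclusion and Discussion

Under the stated conditions, the asymptotic variance of DeepMed can be reduced to (1), and no regular estimator does better. Roughness slows the estimation of a link, but it removes the cost of not knowing the index. Near the null of no direct effect, it improves the rate itself.

The results have limits. Theorem 3 is pointwise in $P$ and needs a Hölder covariate density, which DeepMed does not. Assumption vii leaves out links that are rough only in some regions or directions. The fast rate relies on treatment acting through the index, and we have not determined the optimal rate when $k=1$ and $\alpha\le1/4$. Continuous mediators are not covered.

# Appendix

## A Smoothness of the moment functions

We first record a standard convolution estimate. Write $(F\star H)(y)=\int F(x+y)H(x)\,dx$.

**Lemma 8.** *Let $\alpha,\beta>0$ and $F\in C^\alpha(\mathbb R^p)$.*

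*(a) If $H\in C^\beta(\mathbb R^p)$ is supported in the unit cube, then $\|F\star H\|_{C^\nu}\lesssim\|F\|_{C^\alpha}\|H\|_{C^\beta}$ for $0<\nu<\alpha+\beta$.*

*(b) Suppose $\|H\|_1\le1$ and $\|H(\cdot+y)-H\|_1\le|y|^\beta$, where $\beta\le1<\alpha+\beta$. Then $\|F\star H\|_{C^1}\lesssim\|F\|_{C^\alpha}$.*

*Proof.* The $j$th Littlewood–Paley block of $F$ is $O(2^{-j\alpha})$ in $L_\infty$. In both cases the $j$th block of $H$ is $O(2^{-j\beta})$ in $L_1$. Only neighboring blocks interact in a convolution. Hence the $j$th block of $F\star H$ is $O(2^{-j(\alpha+\beta)})$ in $L_\infty$. By Bernstein's inequality, the blocks are summable in $C^\nu$ for every $\nu<\alpha+\beta$. ∎

Now fix one regression and assume i–iii and v. For the mediator regression, read $\beta$ in place of $\alpha$. The joint density $\pi_s(x)$ of $(X,S)$ lies in $C^\beta$ and is bounded below.

Write $\vartheta=(I_k,\vartheta_2,\vartheta_3)$, where $\vartheta_3$ multiplies $S$. The image of $\varphi\,dP$ under $w\mapsto\vartheta w$ has density
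$$q_{\varphi,\vartheta}(t)=\sum_s\int_{\mathbb R^{p-k}}\big(\varphi(\cdot,s)\pi_s\big)(t-\vartheta_2x_2-\vartheta_3s,\ x_2)\,dx_2 .\tag{4}$$
In particular, the densities of $\vartheta W$ are uniformly bounded. For compactly supported $u,v$, define
$$U_{uv,\vartheta}(w)=u(w)q_{v,\vartheta}(\vartheta w)-v(w)q_{u,\vartheta}(\vartheta w),\qquad\Psi_{uv}(\vartheta)=\mathsf E[U_{uv,\vartheta}\,g].$$
We omit $\vartheta$ when it equals $\theta$, and write $j$ for the pair $(u_j,v_j)$.

Choose $\alpha'<\alpha\wedge1$ and $\beta'<\beta\wedge1$ with $\alpha'\le\beta'$ and $\alpha'+\beta'>1$. This is possible because $\alpha+\beta>1$. All bounds below hold on bounded sets of $\vartheta$.

**Lemma 9.** *(a) $\mathsf E[U_{uv,\vartheta}|\vartheta W]=0$. If $t\in L_2(W)$ is orthogonal to every $U_{j,\vartheta}$, then $t$ is a function of $\vartheta W$.*

*(b) Uniformly in $j$, $\|\Psi_j\|_{C^\nu}\lesssim1$ and $|\mathsf E\hat\Psi_j-\Psi_j|\lesssim b^\nu$. Also, $\Psi_{uv}$ and its derivative depend continuously, in the supremum norm, on $(u,v,g)\in C^{\beta'}\times C^{\beta'}\times C^{\alpha'}$.*

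*(c) Let $J_{uv}[B]=-\frac{d}{d\epsilon}\Psi_{uv}(\theta+\epsilon B)|_{\epsilon=0}$. If $\nabla h$ is locally square integrable, then*
$$J_{uv}[B]=\mathsf E\big[U_{uv}\,\nabla h(\theta W)^\top BW\big].$$
*For general $h$, $J_{uv}[B]$ is the limit of this expression along mollifications of $h$.*

*Proof.* (a) For bounded $\varphi$, we have $\mathsf E[U_{uv,\vartheta}\varphi(\vartheta W)]=\int\varphi\,(q_uq_v-q_vq_u)=0$. Next,
$$\mathsf E[t\,U_{uv,\vartheta}]=\mathsf E\big[u\,\{t\,q_{v,\vartheta}(\vartheta W)-q_{tv,\vartheta}(\vartheta W)\}\big].$$
If this vanishes for all pairs, the term in braces is almost surely zero for each $v$ in our countable set. By density, every interior point $w$ has such a $v$ with $q_{v,\vartheta}(\vartheta w)\ne0$. So $t$ is a function of $\vartheta W$.

(b) Put
$$F_{ss'}(y)=\int (u\pi_s)(x+y)\,(v\pi_{s'})(x)\,\{g(x+y,s)-g(x,s')\}\,dx,$$
where $u$ and $v$ are evaluated in strata $s$ and $s'$. This is a difference of two correlations, each between a $C^\alpha$ function and a $C^\beta$ function with compact support. By Lemma 8 it is bounded in $C^\nu$. The same then holds, jointly in $(t,\vartheta)$, for
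$$R(t,\vartheta)=\sum_{s,s'}\int F_{ss'}\big(t-\vartheta_2y_2-\vartheta_3(s-s'),\ y_2\big)\,dy_2 .$$
A change of variables gives
$$\mathsf E\hat\Psi_j(\vartheta)=\int K_b(t)R(t,\vartheta)\,dt,\qquad R(0,\vartheta)=\int(q_{ug}q_v-q_uq_{vg})=\Psi_{uv}(\vartheta).$$
The first two claims follow, using the vanishing moments of $K$. Repeating the argument with exponents $\alpha',\beta'$ bounds the trilinear map $(u,v,g)\mapsto\Psi_{uv}$ in a Hölder norm of order greater than one. This proves the continuity claim.

(c) The bounded densities give $\|h((\theta+\epsilon B)W)-h(\theta W)\|_2\lesssim|\epsilon|\,\|\nabla h\|_{L_2(\mathcal O)}$ for a fixed ball $\mathcal O$. Approximating $h$ by smooth functions, we obtain
$$\epsilon^{-1}\{h((\theta+\epsilon B)W)-h(\theta W)\}\to\nabla h(\theta W)^\top BW\quad\text{in }L_2 .\tag{5}$$
By (a), $\Psi_{uv}(\vartheta)=\mathsf E[U_{uv,\vartheta}\{h(\theta W)-h(\vartheta W)\}]$. By (4), $U_{uv,\vartheta}$ is continuous in $\vartheta$ in the supremum norm. The formula now follows from (5). For general $h$, mollifications converge in $C^{\alpha'}$, and (b) applies. ∎

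## B The tangent space and the efficiency bound

For a finitely supported sequence $\lambda$, write $U_\lambda=\sum_j\lambda_jU_j$ and $J_\lambda=\sum_j\lambda_jJ_j$. Let $\mathcal N=\{U_\lambda:J_\lambda=0\}$.

**Lemma 10.** *Under i–iii and v–vii, the closure of $\mathcal N$ is $\mathcal T^\perp$. There is $m_0$ such that $B\mapsto(J_j[B])_{j\le m_0}$ is injective and*
$$\max_{j\le m_0}|\Psi_j(\vartheta)|\gtrsim|\vartheta-\theta|\quad\text{on }\Theta.\tag{6}$$

*Proof.* Suppose that $t\in L_2(W)$ and $B\in\mathcal B$ satisfy
$$\mathsf E[tU_j]=J_j[B]\quad\text{for all }j.\tag{7}$$
We claim that $t\in\mathcal T$, and that $t=0$ forces $B=0$.

*Differentiable link.* By Lemma 9(a) and (c), $t-\nabla h(\theta W)^\top BW$ is a function of $\theta W$. Both claims follow from vii.

*Rough link.* We show that $B=0$, after which Lemma 9(a) gives $t\in\mathcal T$.

Suppose $B\neq0$. Then there are interior points $w_1=(x_1,s_1)$ and $w_2=(x_2,s_2)$ with
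$$\theta w_1=\theta w_2,\qquad z:=B(w_1-w_2)\ne0 .$$
Indeed, if the $X$-block of $B$ is nonzero, use a small displacement of the form $(-\theta_2y,y)$. Otherwise some binary column of $B$ is nonzero, and vi supplies the points.

By bilinearity, density and Lemma 9(b), identity (7) extends to all compactly supported $u,v\in C^{\beta\wedge1}$. Let $\zeta\ge0$ be a smooth bump with small support around $0\in\mathbb R^p$, and let $\varphi\in C_c^\infty(\mathbb R^k)$. Take
$$u(w)=\varphi(\theta w)\frac{\zeta(x-x_1)1\{s=s_1\}}{\pi_s(x)},\qquad v(w)=\frac{\zeta(x-x_2)1\{s=s_2\}}{\pi_s(x)} .$$
Then $\bar\zeta:=q_v$ is smooth and not identically zero, and $q_u=\varphi\bar\zeta$. Therefore
$$U_{uv}(w)\,\pi_s(x)=(\varphi\bar\zeta)(\theta w)\,\big[\zeta(x-x_1)1\{s=s_1\}-\zeta(x-x_2)1\{s=s_2\}\big].$$
Corresponding points of the two bumps have the same index, and their values of $Bw$ differ by $z$. Lemma 9(c) and integration by parts give
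$$J_{uv}[B]=-\int h\,\partial_z(\varphi\bar\zeta^2).$$
On the other hand, (7) gives $|J_{uv}[B]|\le\|t\|_2\|U_{uv}\|_2\lesssim\|\varphi\|_{L_2}$. So the distribution $\bar\zeta^2\partial_zh$ lies in $L_2$, contradicting roughness. This proves the claim.

Lemma 9 shows that $\mathcal N\subset\mathcal T^\perp$. Conversely, let $t\perp\mathcal N$. The linear form $\lambda\mapsto\mathsf E[tU_\lambda]$ vanishes on the kernel of $\lambda\mapsto J_\lambda$. That map takes values in the finite-dimensional dual of $\mathcal B$, so (7) holds for some $B$. Hence $t\in\mathcal T$, and $\overline{\mathcal N}=\mathcal T^\perp$.

The claim with $t=0$ shows that finitely many $J_j$ already define an injective map. This gives (6) near $\theta$. At any other $\vartheta\in\Theta$, some $\Psi_j(\vartheta)$ is nonzero, by Lemma 9(a) and vi. Compactness gives (6) on all of $\Theta$ after enlarging $m_0$. ∎

*Proof of Theorem 1.* **Step 1: $\psi^*$ is a limit of scores.** Take $h_1\in C_c^\infty(\mathbb R^k)$ and $B\in\mathcal B$, with $B=0$ if the link is rough. Put $g_\epsilon(w)=(h+\epsilon h_1)((\theta+\epsilon B)w)$. Then $g_\epsilon\to g$ uniformly. By (5), $(g_\epsilon-g)/\epsilon$ converges in $L_2$ to some $t$, and these limits form a dense subspace of $\mathcal T$.

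Multiply the conditional law of $Z$ by $1+(g_\epsilon-g)\xi/\sigma^2$. For small $\epsilon$ this gives a probability law with conditional mean $g_\epsilon$. Do this for both regressions, and multiply the law of $X$ by $1+\epsilon\,\mathfrak s_X$, with $\mathfrak s_X$ bounded and centered. By v, the resulting path lies in $\mathcal P$. It is differentiable in quadratic mean, with score
$$\mathfrak s_X+\sum_gt_g\xi_g/\sigma_g^2 .$$
These scores form a linear space.

The first-order condition for $U_g^*$ says that $t_g^*:=\sigma_g^2(r_g-U_g^*)$ belongs to $\mathcal T_g$. Hence
$$\psi^*=\tau(X)-\tau+\sum_gt_g^*\xi_g/\sigma_g^2$$
lies in the closure of these scores. Its three components are orthogonal. For $t\in\mathcal T_g$ we have $\mathsf E[r_gt]=\mathsf E[t_g^*t/\sigma_g^2]$, so the Cauchy–Schwarz inequality gives (1).

**Step 2: $\psi^*$ is a gradient along every path.** Let $P_\epsilon\in\mathcal P$ be differentiable in quadratic mean at $P$, with score $\mathfrak s$. Let $g_\epsilon$ and $\theta_\epsilon$ be its regression function and index. By the Arzelà–Ascoli theorem, the links and indices have convergent subsequences. Every limit represents the regression function of $P$. Thus vi gives $\theta_\epsilon\to\theta$, and interpolation gives $g_\epsilon\to g$ in $C^{\alpha'}$.

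Let $\Psi_j^\epsilon$ be $\Psi_j$ with $g$ replaced by $g_\epsilon$ and the law of $W$ kept at $P$. Then $\Psi_j^\epsilon(\theta_\epsilon)=0$. Since $P_\epsilon$ is within $O(\epsilon)$ of $P$ in total variation,
$$\Psi_j^\epsilon(\theta)=\mathsf E[U_j(g_\epsilon-g)]=\mathsf E_{P_\epsilon}[U_j\xi]+o(\epsilon)=\epsilon\,\mathsf E[U_j\xi\mathfrak s]+o(\epsilon).$$
By Lemma 9(b), the left side also equals $J_j[\theta_\epsilon-\theta]+o(|\theta_\epsilon-\theta|)$. Injectivity gives $\theta_\epsilon-\theta=O(\epsilon)$.

It follows that $\mathsf E[U\xi\mathfrak s]=0$ for every $U\in\mathcal N$, and hence for every $U\in\mathcal T^\perp$. Since $\psi$ is a gradient, so is $\psi^*$. The lower bounds now follow from the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 25.20 and 25.21). ∎

*Proof of Corollary 2.* (a) Equality $V=V_{np}$ requires $U_\mu^*=0$, that is, $\sigma_\mu^2r_\mu\in L_2(\theta_\mu W)$. For these effects, $r_\mu$ has the sign of $2D-1$. By vi, an open set of index values has positive density in both arms. This is a contradiction.

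(b) and (c). If $\gamma=0$, then $\tau(X)=0$ and $r_f=0$ for the NDE. Also,
$$\mathsf E[r_\mu t]=\mathsf E\sum_mf(m|X,d)\{t(X,1,m)-t(X,0,m)\}.$$
This vanishes for $t\in L_2(\theta_\mu W)$, which with (a) proves (b). For $t=\nabla h_\mu(\theta_\mu W)^\top BW$, it is the inner product of the $D$-column of $B$ with the vector in (c). ∎

## C Attaining the bound

**Lemma 11.** *Under i–iii and v–vii, $|\hat\theta-\theta|=O_P(\sqrt{\log n/n})$. For some $\epsilon>0$, with maxima over $j\le\lceil\log n\rceil$ and $i\le n$,*
$$\max_j\big|\hat\Psi_j(\hat\theta)-\mathbb P_n(U_j\xi)+J_j[\hat\theta-\theta]\big|=O_P(n^{-1/2-\epsilon}),$$
$$\max_j|\hat J_j-J_j|+\max_{i,j}|\hat\ell_{ij}-U_j(W_i)\xi_i|=O_P(n^{-\epsilon}).$$

*Proof.* The Hoeffding decomposition is
$$\hat\Psi_j(\vartheta)=\mathsf E\hat\Psi_j(\vartheta)+(\mathbb P_n-P)\ell_{j,\vartheta}+D_{j,\vartheta},$$
where $D_{j,\vartheta}$ is degenerate. Writing $\bar q_\varphi=(K_b*q_{\varphi,\vartheta})(\vartheta W)$, the linear term is
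$$\ell_{j,\vartheta}=u_j\,(Z\bar q_{v_j}-\bar q_{v_jg})-v_j\,(Z\bar q_{u_j}-\bar q_{u_jg}).$$
Since $q_{\varphi g,\theta}=h\,q_{\varphi,\theta}$, formula (4) gives
$$\|\ell_{j,\vartheta}-U_j\xi\|_\infty\lesssim(|\vartheta-\theta|+b)^{\alpha\wedge1}.\tag{8}$$

The kernel $H_{j,\vartheta}$ is bounded by $O(b^{-k})$ and is Lipschitz in $\vartheta$ with constant $O(b^{-k-1})$. Suprema over $\vartheta$ therefore reduce to maxima over a grid of polynomial size.

For each even integer $l$, the $L_l$ norm of $D_{j,\vartheta}$ is $O(b^{-k}/n)$. Indeed, a term in the expansion of its $l$th moment vanishes unless every sample index occurs at least twice, which leaves $O(n^l)$ terms. Since $\nu>k$, both $b^{-k}/n$ and $b^\nu$ are polynomially smaller than $n^{-1/2}$. A union bound with $l$ large, together with Lemma 9(b), gives
$$\hat\Psi_j(\vartheta)=\Psi_j(\vartheta)+(\mathbb P_n-P)\ell_{j,\vartheta}+O_P(n^{-1/2-\epsilon})$$
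uniformly in $j$ and $\vartheta$.

By Hoeffding's inequality, the middle term is uniformly $O_P(\sqrt{\log n/n})$. With (6), this gives the rate of $\hat\theta$. On $|\vartheta-\theta|\le n^{-1/4}$, the same inequality and (8) let us replace $\ell_{j,\vartheta}$ by $U_j\xi$, at a cost of $O_P(n^{-1/2-\epsilon})$. Finally,
$$\Psi_j(\hat\theta)=-J_j[\hat\theta-\theta]+O(|\hat\theta-\theta|^{\nu\wedge2}),$$
and $\nu>1$. This proves the first display.

The error of $\hat J_j$ is $O_P\big(n^{-1/4}\sqrt{\log n}+n^{-((\nu\wedge2)-1)/4}\big)$. Conditionally on $O_i$, Hoeffding's inequality on the grid gives
$$\max_{i,j}|\hat\ell_{ij}-\ell_{j,\hat\theta}(O_i)|=O_P\big(b^{-k}\sqrt{\log n/n}\big).$$
Both errors are polynomially small, and (8) completes the proof. ∎

*Proof of Theorem 3.* Let $F(\lambda)=\mathsf E\big(\psi-\sum_gU_{\lambda^g}\xi_g\big)^2$. By iv and cross-fitting, $n^{-1}\sum_i\{\hat\psi_i-\psi(O_i)\}^2=O_P(n^{-\epsilon})$. By Lemma 11 and Hoeffding's inequality, all second moments entering step 4 are then estimated with polynomially small error. So the criterion, divided by $n$, differs from $F$ by $o_P(1)$ uniformly over the feasible set.

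Any fixed $\lambda$ with $J_{\lambda^g}=0$ for both $g$ is feasible with probability tending to one. Lemma 10 therefore gives $F(\hat\lambda)\le V+o_P(1)$.

Feasibility and Lemma 11 give $|J_{\hat\lambda^g}|=O_P(1/\log n)$. The forms $J_1,\dots,J_{m_0}$ span the dual of $\mathcal B$. Changing $m_0$ coordinates of $\hat\lambda^g$ by $O_P(1/\log n)$ therefore produces $\lambda'^g$ with $J_{\lambda'^g}=0$, and still $F(\lambda')\le V+o_P(1)$. Since $U_{\lambda'^g}\in\mathcal T_g^\perp$, Pythagoras' theorem gives
$$F(\lambda')=V+\sum_g\|(U_{\lambda'^g}-U_g^*)\xi_g\|_2^2 .$$
Hence $\|(U_{\hat\lambda^g}-U_g^*)\xi_g\|_2=o_P(1)$.

Take $\hat\lambda=\hat\lambda^{(1)}$, and let $\mathbb P^{(2)}$ be the empirical law of the second half. By Lemma 11,
$$\hat\lambda^{(1)}\cdot\hat\Psi^{(2)}=\sum_g\mathbb P^{(2)}(U_{\hat\lambda^g}\xi_g)+O_P\big((n\log n)^{-1/2}+n^{-1/2-\epsilon}\log n\big).$$
Conditionally on the first half, Chebyshev's inequality lets us replace $U_{\hat\lambda^g}$ by $U_g^*$, with error $o_P(n^{-1/2})$. Exchanging the halves and averaging proves the expansion. Regularity follows from Theorem 1 and Le Cam's third lemma. ∎

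## D The test for a direct effect

*Proof of Theorem 5(a).* Put $\bar\gamma=(\gamma,0)\in\mathbb R^p$ and
$$\Delta(x)=\mu(x,1,0)-\mu(x,0,0)=G(x+\bar\gamma)-G(x).$$
Below, $C_1$ denotes constants that depend only on the model and on iv.

**Step 1: the effect is at most a multiple of the shift.** For $P\in\mathcal Q$, let $F_m(x)=h_\mu(\theta_\mu(x,0,m))$ and $H_m=f(m|\cdot,d)\,\pi\,1_{[0,1]^p}$. Then
$$\tau_{\mathsf{NDE}}(d)=\sum_m\{(F_m\star H_m)(\bar\gamma)-(F_m\star H_m)(0)\}.$$
The $L_1$ modulus of continuity of $H_m$ has order $\beta\wedge1$, and $\alpha+(\beta\wedge1)>1$. Lemma 8(b) gives
$$|\tau_{\mathsf{NDE}}(d)|\le C_1|\gamma|.\tag{9}$$

**Step 2: the statistics.** Fit the nuisance functions on one half of the data. Put $\hat G=\hat\mu(\cdot,0,0)$ and $\hat\Delta=\hat\mu(\cdot,1,0)-\hat G$. For a weight $|\omega|\le1$ determined by that half, let $T(\omega)$ be the average over the other half of
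$$\omega(X)\left[\hat\Delta(X)+\frac{(2D-1)1\{M=0\}}{\hat a(D|X)\hat f(0|X,D)}\{Y-\hat\mu(X,D,0)\}\right].$$
The summands are bounded. Their conditional bias for $\int\omega\Delta\,dP$ is at most $C_1\|\hat\mu-\mu\|_2(\|\hat a-a\|_2+\|\hat f-f\|_2)$. Hence, uniformly over $\mathcal P$,
$$\mathsf E\Big|T(\omega)-\int\omega\Delta\,dP\Big|\le C_1n^{-1/2}.\tag{10}$$

Let $\eta\in(0,1)$ and $L\ge1$ be constants chosen below, and set $\rho=(Le_n)^{1/\alpha}$. Let $z$ range over a finite $\eta$-net of the unit sphere of $\mathbb R^k\times\{0\}$. Define
$$\Xi_z=\rho\,Uz+\eta\rho\,\zeta,$$
where $U$ is uniform on $[0,1]$ and $\zeta$ is independent of $U$, with a fixed smooth density supported in the unit ball of $\mathbb R^p$. The density $\varkappa_z$ of $\Xi_z$ is supported within distance $2\rho$ of the origin, and $\|\nabla\varkappa_z\|_1\le C_1/(\eta\rho)$. Put
$$\omega_0=1_Q\operatorname{sign}\hat\Delta,\qquad\omega_z^0=1_Q\operatorname{sign}\{\hat G(\cdot+\rho z)-\hat G\},\qquad\omega_z=\varkappa_z*\omega_z^0 .$$

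Reject if $T(\omega_0)$ or some $T(\omega_z)$ exceeds $t_0n^{-1/2}$. By (10), we can choose $t_0$, depending on $\eta$ and $\epsilon$, so that all these statistics are within $t_0n^{-1/2}$ of their targets with probability at least $1-\epsilon/2$. When $\gamma=0$ all targets vanish, which proves the claim about the level.

Now let $P\in\mathcal Q$. For a constant $A_1$ depending on $\epsilon$, with probability at least $1-\epsilon/2$ the Lebesgue $L_1$ errors of $\hat G$ and $\hat\Delta$ are at most $A_1e_n$. On this event it suffices to find a target larger than $2t_0n^{-1/2}$. We use the inequality $y\operatorname{sign}\hat y\ge|y|-2|\hat y-y|$.

**Step 3: large shifts.** If $|\gamma|\ge\eta\rho$, then (2) gives
$$\int\omega_0\Delta\pi\ge c_0^2\eta^\alpha Le_n-C_1A_1e_n\ge e_n$$
once $L$ is large in terms of $\eta$ and $A_1$. This suffices because $\sqrt n\,e_n\to\infty$.

**Step 4: small shifts.** Let $0<|\gamma|<\eta\rho$, and choose $z$ within $\eta$ of $\bar\gamma/|\gamma|$. Consider
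$$R(x)=\pi(x)\omega_z(x)-\{\varkappa_z*(\pi\omega_z^0)\}(x)=\int\varkappa_z(x-y)\,\omega_z^0(y)\{\pi(x)-\pi(y)\}\,dy .$$
For large $n$, this function is supported inside the cube and has Lipschitz constant at most $C_1/\eta$. Thus
$$\Big|\int R\Delta\Big|=\Big|\int G\,\{R(\cdot-\bar\gamma)-R\}\Big|\le C_1|\gamma|/\eta,$$
and so
$$\int\omega_z\Delta\pi\ge\int\pi(x)\,\omega_z^0(x)\,\mathsf E\Delta(x+\Xi_z)\,dx-C_1|\gamma|/\eta .\tag{11}$$

Let $\bar G(x)=\mathsf EG(x+\eta\rho\zeta)$. It is within $C_1(\eta\rho)^\alpha$ of $G$ and has Lipschitz constant at most $C_1(\eta\rho)^{\alpha-1}$. We have
$$\mathsf E\Delta(x+\Xi_z)=\frac1\rho\int_0^\rho\{\bar G(x+tz+\bar\gamma)-\bar G(x+tz)\}\,dt .$$
Replacing $\bar\gamma$ by $|\gamma|z$ changes this by at most $C_1\eta^\alpha|\gamma|\rho^{\alpha-1}$. After the replacement, the integral telescopes to
$$\frac1\rho\int_0^{|\gamma|}\{\bar G(x+\rho z+tz)-\bar G(x+tz)\}\,dt=\frac{|\gamma|}\rho\Big\{G(x+\rho z)-G(x)+O\big((\eta\rho)^\alpha\big)\Big\}.$$
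Substituting in (11) and using (2),
$$\int\omega_z\Delta\pi\ge|\gamma|\rho^{\alpha-1}\Big\{c_0^2-C_1\eta^\alpha-\frac{C_1A_1}{L}-\frac{C_1\rho^{1-\alpha}}{\eta}\Big\}.$$
Choose $\eta$ small, then $L$ large enough for this step and Step 3, and then $n$ large. The expression in braces is then at least $c_0^2/2$. By (9), the target exceeds $2t_0n^{-1/2}$ when $A$ is large enough. ∎

## E The rough family and the lower bound

*Proof of Proposition 7.* Let $F_j$ be the $j$th level of the series in (3), without the factor $\kappa/8$. Then
$$|F_j(t+y)-F_j(t)|\le\Lambda^{-j\alpha}\min(2,\Lambda^j|y|).$$
Summing over $j$ shows that the series is $\alpha$-Hölder, uniformly in the signs. It is bounded by one when $\Lambda^\alpha\ge2$. Once $\Lambda$ is fixed, a small $\kappa$ gives the stated range and norm.

Put $c_\chi=\min_{|z|=1}\|\chi(\cdot+z/4)-\chi\|_1$, which is positive. Take a unit vector $z$ and $y_j=\Lambda^{-j}z/4$. On each level-$j$ cell $\Lambda^{-j}(l+[0,1]^k)$, the average of $|F_j(\cdot+y_j)-F_j|$ is at least $c_\chi\Lambda^{-j\alpha}$. The increments of all other levels total at most
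$$\Lambda^{-j\alpha}\Big\{\frac1{\Lambda^{1-\alpha}-1}+\frac2{\Lambda^\alpha-1}\Big\}\le\frac{c_\chi}4\Lambda^{-j\alpha}$$
if $\Lambda$ is large. The sine term contributes $O(\Lambda^{-j})$. So for every cube $\mathcal O$ and all large $j$,
$$\int_{\mathcal O}|h(\cdot+y_j)-h|\gtrsim|\mathcal O|\,|y_j|^\alpha,\tag{12}$$
uniformly in $z$ and the signs. A square-integrable derivative $\partial_zh$ near $\mathcal O$ would make the left side $O(|y_j|)$. Hence $h$ is rough.

To prove (2), let $y=|y|z$ be small, and choose $j$ with $L|y|\le|y_j|<\Lambda L|y|$. Split $y_j$ into at most $\Lambda L$ steps equal to $y$ and one shorter step. Applying (12) to $[1/3,2/3]^k$ gives
$$c'L^\alpha|y|^\alpha\le\Lambda L\int_{[1/4,3/4]^k}|h(\cdot+y)-h|+C'|y|^\alpha$$
for positive constants $c',C'$ that do not depend on $L$. Fix $L$ with $c'L^\alpha\ge2C'$. Then (2) holds for small enough $c_0$. ∎

The next lemma is a form of the cellwise mixture bounds of Birgé and Massart (1995) and Robins et al. (2009). We need its factor $\varepsilon^2$.

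**Lemma 12.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered. Let $A_i=a_i\zeta_i$ and $A_i'=a_i'\zeta_i$ for constants $a_i,a_i'$. Suppose $|A_i|,|A_i'|\le\bar a\le1/2$ and $|A_i-A_i'|\le\varepsilon\bar a$. Put*
$$\mathcal L=\tfrac12\prod_i(1+A_i)+\tfrac12\prod_i(1-A_i),$$
*and define $\mathcal L'$ likewise. Then*
$$\mathsf E\big(\sqrt{\mathcal L}-\sqrt{\mathcal L'}\big)^2\le2\varepsilon^2\bar a^4N(N-1)e^{2\bar a^2N}.$$

*Proof.* The arithmetic–geometric mean inequality gives $\mathcal L\ge(1-\bar a^2)^{N/2}\ge e^{-\bar a^2N}$. Expand $\mathcal L-\mathcal L'$ over subsets of even size $l\ge2$. The terms are orthogonal, and each is bounded by $l\varepsilon\bar a^l$. Hence
$$\mathsf E(\mathcal L-\mathcal L')^2\le\varepsilon^2\sum_{l\ge2}\binom Nl l^2\bar a^{2l}\le2\varepsilon^2\bar a^4N(N-1)e^{\bar a^2N}.$$
Now use $(\sqrt{\mathcal L}-\sqrt{\mathcal L'})^2\le(\mathcal L-\mathcal L')^2/\mathcal L$. ∎

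*Proof of Theorem 5(b).* **Step 1: the hypotheses.** Let $X$ be uniform, and let $D$ and $M$ be independent fair coins, independent of $X$. Write $X'$ for the first $k$ coordinates of $X$, and $\mathbf e$ for the first unit vector of $\mathbb R^k$. Let $Y$ be Bernoulli with mean $h(X'+D\gamma)$, where $h$ is given by (3) with independent fair signs.

Under the null take $\gamma=0$. Under the alternative take $\gamma=\delta\mathbf e$, where $\delta=\eta\delta_n$. By Proposition 7, all these laws belong to $\mathcal Q$ for large $n$.

Under the alternative, the sine term contributes at least $\kappa\delta\cos(1+\delta)\ge\kappa\delta/2$ to the NDE. The contribution of the series is a difference of integrals over two slabs of volume $\delta$, so it is at most $\kappa\delta/4$ in absolute value. Thus $\tau_{\mathsf{NDE}}(d)\ge\kappa\delta/4$ for every choice of signs.

**Step 2: shifting one level at a time.** Call the sine term level $0$. Let $\mathbb M_j$ be the mixture law of the sample when only the levels below $j$ are shifted in the treated arm. Then $\mathbb M_0$ is the null mixture. For fixed $n$, uniform convergence of the series shows that $\mathbb M_j$ tends in total variation to the alternative mixture.

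Put $L_j=\Lambda^j$ and $L_*=n^{1/(2\alpha+k)}$. Shifting level $j$ changes each Bernoulli mean by at most $\delta L_j^{1-\alpha}$, and all means lie in $[1/4,3/4]$. Conditioning on all signs and applying Pinsker's inequality gives
$$\mathrm{TV}(\mathbb M_j,\mathbb M_{j+1})\lesssim\sqrt n\,\delta L_j^{1-\alpha}.\tag{13}$$

For $L_j>L_*$ we need a better bound. Condition on all $(X_i,D_i,M_i)$ and on the signs outside level $j$. These have the same law under $\mathbb M_j$ and $\mathbb M_{j+1}$. As reference law, take independent Bernoulli variables whose means $m_i$ omit level $j$, and put
$$\zeta_i=\frac{Y_i-m_i}{m_i(1-m_i)}.$$
Then $|\zeta_i|\le4$. Adding $a_i$ to the $i$th mean multiplies the likelihood by $1+a_i\zeta_i$. We may therefore use Lemma 12 with $\bar a=L_j^{-\alpha}/2$, in one of two ways.

- If $L_j\delta\le1/4$, group the observations by the level-$j$ cell containing $X_i'$. Under both mixtures, each group depends only on the sign of its own cell. The groups are independent, and the lemma applies to each with $\varepsilon=L_j\delta$.
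- If $L_j\delta>1/4$, compare each mixture with the reference law, taking $A_i'=0$ and $\varepsilon=1$. Group by the cell containing $X_i'$ for $\mathbb M_j$, and by the cell containing $X_i'+D_i\delta\mathbf e$ for $\mathbb M_{j+1}$.

In both cases $\varepsilon\le4L_j\delta$. Each group size $N$ is binomial, with success probability $p_l\le L_j^{-k}$, and $\sum_lp_l=1$. Since $L_j>L_*$, we have $np_l\bar a^2\le1$. Hence
$$\mathsf E\big[N(N-1)e^{2\bar a^2N}\big]\lesssim n^2p_l^2 .$$
Squared Hellinger distance is subadditive over independent groups. Summing over cells and averaging over the conditioning gives
$$\mathrm{TV}(\mathbb M_j,\mathbb M_{j+1})\lesssim n\,\delta\,L_j^{1-2\alpha-k/2}.\tag{14}$$

**Step 3: summing over levels.** The bounds (13) increase geometrically in $j$ because $\alpha<1$. The bounds (14) decrease geometrically because $4\alpha+k>2$. So the total variation distance between the null and alternative mixtures is at most a constant times
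$$\sqrt n\,\delta L_*^{1-\alpha}+n\,\delta L_*^{1-2\alpha-k/2}=2\delta/\delta_n=2\eta .$$
Choose $\eta$ so that this distance is at most $\epsilon$. The two error probabilities of any test then sum to at least $1-\epsilon$, and the theorem holds with $A'=\kappa\eta/4$. ∎
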